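# Bounded-Horizon Universal Controllers: Synthesis and a Gap Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal controller is built from a specification alone and learns about the plant through *prophecies*, which are tests on the plant's future behavior. The approach pays off when these tests inspect little of the plant. We determine when this is possible for deterministic controllers that, before each move, unfold the plant's input-output behavior from its current state to a finite depth. Specifications describe the violations by nondeterministic parity tree automata, which covers full LTL under arbitrary regular assumptions on the plant. We show that deciding whether a correct controller exists is 2EXPTIME-complete. If the unfolding must stop on all plants, then finite memory and a constant depth, doubly exponential in the automata, suffice. This extends the classical theorems on delay games from words to trees. We then prove a gap theorem: if no constant depth suffices, controllers with a fixed amount of memory need depth $\Omega(n)$ on plants with $n$ states. Up to a constant factor, this is enough to identify the whole plant. For safety LTL, the lower bound holds regardless of memory.

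## 1 Introduction

Logical controller synthesis starts from a temporal specification and a model of the system to be controlled, the *plant*. The standard algorithm solves a game on the product of the two, and the size of the plant often dominates its cost. Finkbeiner, Metzger, Nayak, and Schmuck [5] proposed to take the plant out of this computation. From a safety specification alone, they construct a *universal controller* whose outputs are guarded by *prophecies*, that is, by conditions on the tree of future behaviors of the plant. The plant enters only when the prophecies are evaluated.

The gain depends on the cost of this evaluation. The prophecies of [5] state that the game can still be won, and checking this may involve the whole plant. Yet their experiments indicate that a small part is sometimes enough. If a controller only ever looks a fixed number of steps ahead, its work per step is independent of the plant, which may then be infinite or known only near its current state. This raises a basic question about the approach. For which specifications and classes of plants can the analysis of the plant be kept local, and how far must a controller look otherwise?

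**Example 1.** A robot in a maze turns left or right in each step. The plant reports collisions (*col*) and arrival at a goal (*goal*).

- **(a)** The objective is $\Box\neg\mathit{col}$. The maze is assumed to have no dead ends: the initial state is collision-free, and every collision-free state has a collision-free successor. Inspecting the two successors suffices.
- **(b)** The objective is $\Diamond\mathit{goal}$, and a goal is assumed to be reachable. Breadth-first search finds one, even in an infinite maze. No fixed depth suffices, since the only goal may lie beyond that depth on the side that the robot does not take.
- **(c)** The objective is $\Box\neg\mathit{col}$, and we only assume that a collision-free path exists. Now no finite exploration suffices. In a maze without any collisions, the robot must eventually stop exploring and turn. The chosen side could be blocked just beyond the explored part.

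**Contribution.** We introduce *exploring controllers*. Before each move, such a controller unfolds the behavior of the plant from its current state, as deep as it wishes. A uniform bound on this depth is called a *horizon*. For specifications whose violations are given by nondeterministic parity tree automata, we prove the following.

1. It is decidable, and 2EXPTIME-complete, whether a correct exploring controller exists that terminates on a given regular class of plants (Theorem 1).
2. If a correct exploring controller terminates on all plants, then there is one with finite memory and a doubly exponential horizon. Such a horizon can be necessary, and existence is again 2EXPTIME-complete (Theorem 2).
3. If no correct controller has a horizon, then every controller with horizon $k$ and memory $M$ fails on a plant with $O(k|M|)$ states (Theorem 3). For safety LTL under a regular plant assumption, it fails on a plant with $O(k)$ states, whatever its memory (Theorem 4).

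The three situations of Example 1 can thus be told apart automatically. Moreover, if every plant can be controlled and the memory is fixed, the horizon needed for $n$-state plants is either constant or $\Theta(n)$ (Corollary 1). Rates such as $\log n$ or $\sqrt n$ do not occur.

The main difficulty is that the lookahead branches. A segment of a word has one continuation and can be summarized by its effect on an automaton. A segment of a tree has many exits, and the adversary may attach a different continuation to each. Its summary must therefore describe its behavior under every assignment of summaries to the exits, which is circular. We resolve this by computing a fixed point over *sets* of summaries, in a finite lattice that does not depend on the horizon.

**Related Work.** Universal controllers were introduced in [5]. In [6], their prophecies are approximated by CTL formulas learned from sample plants. Limited lookahead policies [1] and receding horizon planning [20] come with sufficient conditions under which a window is large enough for a given system. We decide whether any window works for a whole class of plants.

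The closest earlier work is on *delay games*, which correspond to plants without inputs. Hosch and Landweber [9] decided whether constant lookahead suffices for an $\omega$-regular condition. Holtmann, Kaiser, and Thomas [8] showed that finite lookahead can be made constant. We borrow their idea of playing in blocks, with the adversary one block ahead. Klein and Zimmermann [10, 11] obtained tight bounds, from which the lower bounds in Theorems 1 and 2 are derived. Filiot and Winter [4] allowed strategies to wait forever on inputs outside the domain of the specification. Theorems 1 and 2 extend these decidability results for $\omega$-regular conditions to trees.

On trees, Kupferman et al. [12] treat branching-time specifications against reactive environments, without lookahead. Löding and Winter [13] synthesize top-down transducers of finite trees, which may postpone their output. Our selectors come from the game-based complementation of tree automata [7, 15]. We are not aware of an earlier gap theorem in terms of the size of the plant.

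## 2 Preliminaries

*Plants and Strategies.* We fix finite nonempty sets $P$ of plant outputs, $C$ of controller outputs, and $D$ of directions. A *plant* is a tree $t\colon D^*\to P$, and $t/u$ is its subtree at $u$. A plant has *at most $n$ states* if it has at most $n$ distinct subtrees, that is, if a Moore machine of that size generates it. Infinite-state plants are allowed. A *strategy* is a tree $\sigma\colon D^*\to C$, and $t\otimes\sigma$ is the tree of pairs of labels.

In the architecture of [5], a direction consists of a controller output and an environment output. The *executions* of $t\otimes\sigma$ are then the branches on which every direction carries the controller output prescribed by $\sigma$. Our constructions work for any $D$.

*Tree Automata.* Tree automata are nondeterministic and have priorities on their states. A transition $\delta$ consists of a source state, a letter, and a successor state $\delta_x$ for each $x\in D$. A run is accepting if on every branch the largest priority seen infinitely often is even. The size of an automaton counts its states, transitions, letters, and directions.

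*Blocks.* A *block* is a finite directed acyclic graph with a root. Each node is either an *inner node*, with a label in $P$ and one successor per direction, or a *hole*, with neither. A word over $D$ leading from the root to an inner node is an *inner path*. One leading to a hole is an *exit*. The *depth* of a block is the length of its shortest exit. Blocks that are not tree-shaped are needed only in Section 6.

The block $\circ$ is a single hole. The tree-shaped block $t|_j$ has the nodes of $t$ of length less than $j$ as its inner nodes. We write $T[t_h]$ and $T[T_h]$ for the result of plugging a plant $t_h$ or a block $T_h$ into each hole $h$ of $T$.

A block *agrees with $t$ up to $j$* if it has depth at least $j$ and the same labels as $t$ on all paths shorter than $j$. A plant is a *limit* of a set of blocks if, for every $j$, some member agrees with it up to $j$.

*Games.* Parity games on arbitrary graphs are determined, and each player has one positional strategy that wins from all of that player's winning vertices [3, 21].

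Our games between Eve and Adam proceed in rounds with a bounded number of moves. A round starts at a position. It either ends the play with a winner, or it yields a priority $p\in\{0,\dots,d\}$ and a new position. Eve wins an infinite play if the largest priority seen infinitely often is even.

Let $F(X_0,\dots,X_d)$ be the set of positions from which Eve can force the round to end in her win, or with some priority $p$ at a position in $X_p$. Her winning region is
$$W=\eta_dX_d.\cdots\eta_0X_0.\;F(X_0,\dots,X_d),\tag{1}$$
where $\eta_p$ is the least fixed point for odd $p$ and the greatest for even $p$.

The approximants of the least fixed points give each position in $W$ a *signature*, with one ordinal per odd priority, highest priority first. A round with priority $p$ is *progressive* if it stays in $W$ and the signature, restricted to priorities at least $p$, does not increase lexicographically, and decreases if $p$ is odd. From every position in $W$, Eve can force a round that she wins or that is progressive. She wins every infinite play of progressive rounds [3, 19].

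## 3 Exploring Controllers

We model the evaluation of prophecies as a process that unfolds the plant until it has seen enough.

**Definition 1 (Exploring controller).** An *exploring controller* $\mathcal U=(M,m_0,\kappa)$ consists of a possibly infinite memory $M$, an initial element $m_0$, and a partial map $\kappa$ from pairs $(m,t|_j)$ to $C\times M^D$.

On a plant $t$, the root has memory $m_0$. At a node $u$ with memory $m$, the controller finds the least $j$ for which $\kappa(m,(t/u)|_j)$ is defined. If the value is $(c,(m_x)_{x\in D})$, it outputs $c$ and gives memory $m_x$ to the child $ux$. If there is no such $j$, it *diverges* at $u$. If it diverges nowhere, it *terminates* on $t$ and produces a strategy $\mathcal U(t)$.

**Definition 2 (Horizon).** The controller has *horizon* $k\geq1$ if, for every memory state and every plant, the exploration stops at some $j\le k$.

A controller with finite memory and a horizon is a universal controller whose prophecies depend on a bounded prefix of the plant tree. Unlike in [5], the memory update may depend on which prophecy holds, and we ask for one correct behavior rather than a most permissive set. As in [5], prophecies concern the tree below the current state. They do not see the names of plant states.

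**Definition 3 (Correctness).** A *specification* is a pair $(\mathcal K,\mathcal B)$ of tree automata over $P$ and $P\times C$, respectively. A controller $\mathcal U$ *fails* on $t$ if

- $t\in\mathcal L(\mathcal K)$ and $\mathcal U$ does not terminate on $t$, or
- $\mathcal U$ terminates on $t$ and $t\otimes\mathcal U(t)\in\mathcal L(\mathcal B)$.

It is *correct* if it fails on no plant.

Thus $\mathcal K$ describes the plants on which exploration must stop, and $\mathcal B$ describes the violations. By Rabin's theorem [18], this covers every requirement in monadic second-order logic.

For an LTL formula $\varphi$ and a plant assumption $\mathcal K$, let $\mathcal B_{\mathcal K,\varphi}$ accept $t\otimes\sigma$ iff $t\in\mathcal L(\mathcal K)$ and some execution violates $\varphi$. This automaton simulates $\mathcal K$ and guesses the execution. In particular, $\mathcal K$ may describe the *admissible* plants of [5], for which some strategy enforces $\varphi$. This set is regular by closure under complement and projection.

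**Definition 4 (Synthesis problems).** Given a specification, *exploring synthesis* asks for a correct exploring controller. *Bounded-horizon synthesis* asks for a correct exploring controller that has some horizon.

We fix a specification of size $\ell$ and treat two cases together. In the *partial case*, we consider all exploring controllers. In the *total case*, we consider only those that terminate on all plants, so $\mathcal K$ plays no further role.

## 4 Games for Exploring Controllers

In this section, we reduce both cases to a parity game whose positions contain blocks.

### 4.1 Monitoring Failures

We first define an automaton $\mathcal A$ for failures, with states $Q$, initial state $q_0$, and transitions $\Delta$. It reads trees $t\otimes\sigma$ in which $\sigma$ may take an additional value $\bot$, for divergence.

- In the total case, $\mathcal A=\mathcal B$, with no transitions on $\bot$.
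- In the partial case, $\mathcal A$ accepts the trees in $\mathcal L(\mathcal B)$, as well as those in which $\bot$ occurs and $t\in\mathcal L(\mathcal K)$. For the latter, it simulates $\mathcal K$ and guesses a path to a $\bot$, using priority 1 along this path.

The size of $\mathcal A$ is polynomial in $\ell$. Let $\mathit{acc}(t)$ be the set of states from which $\mathcal A$ accepts $t$ paired with the constant tree $\bot$. In the total case, this set is empty.

A *selector* is a map $\gamma\colon\Delta\to D$. It names, for each transition, a direction in which the run is to be refuted. Consider a word with letters $(a_i,c_i,\gamma_i,x_i)\in P\times C\times D^\Delta\times D$. A *thread* on this word is a sequence $q_0q_1\cdots$ such that, for each letter, some transition $\delta$ from $q_i$ on $(a_i,c_i)$ satisfies
$$\gamma_i(\delta)=x_i\quad\text{and}\quad\delta_{x_i}=q_{i+1}.$$

A Büchi automaton with polynomially many states can guess an infinite thread that satisfies the parity condition of $\mathcal A$. A Büchi automaton with $r$ states has an equivalent deterministic parity automaton with $2^{O(r\log r)}$ states and $O(r)$ priorities [16]. By complementing it and adding a subset construction, we obtain a deterministic parity automaton, the *monitor*, with these properties:

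- It accepts a word iff no infinite thread on it satisfies the parity condition of $\mathcal A$.
- Its state $s$ after a finite word determines the set $R(s)$ of last states of the threads on that word.
- It has a state set $S$ of size $2^{\mathrm{poly}(\ell)}$, an initial state $s_0$, and priorities $\Omega(s)\le d$ with $d=\mathrm{poly}(\ell)$.

For $A\subseteq Q$, we call $(s,A)$ *live* in the partial case if $A\cap R(s)\neq\emptyset$. In the total case, every pair is live.

### 4.2 The Block Game

An *annotation* of a block assigns an output in $C$ and a selector to each inner path. Every exit of an annotated block spells out an input word for the monitor.

**Definition 5 (Block game).** The positions of the game $G$ are the pairs $(s,T)$ of a monitor state and a block. The initial position is $(s_0,\circ)$. A round consists of five steps.

1. Adam announces a plant $t_h$ for each hole $h$ of $T$.
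2. Eve either picks $j\geq1$ or stops the play. If she stops, she wins iff $(s,\mathit{acc}(T[t_h]))$ is not live.
3. For each hole $h$, Adam picks a tree-shaped block $T_h$ that agrees with $t_h$ up to $j$.
4. Eve picks an annotation of $T$.
5. Adam picks an exit of $T$, leading to some hole $h$. The monitor reads it from $s$ and reaches $s'$. The new position is $(s',T_h)$. The priority is the largest one of a monitor state from which a letter was read, or 0 for the empty exit.

In the total case, every nonempty set $\mathfrak C$ of blocks of positive depth also defines a game $G(\mathfrak C)$ on the same positions. Here steps 1 and 2 are omitted, and Adam picks arbitrary blocks $T_h\in\mathfrak C$ in step 3. Let $\mathfrak T_k$ be the finite set of all blocks $t|_k$.

**Lemma 1.** *If Eve wins $G$, there is a correct exploring controller, which terminates on all plants in the total case. If Eve wins $G(\mathfrak T_k)$, there is a correct controller with finite memory and horizon $2k$.*

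*Proof.* Suppose that Eve wins $G$. The controller simulates rounds. When a round starts at a node $u$, it holds a winning position $(s,T)$ with $t/u=T[t_h]$ for suitable plants $t_h$.

For $j=1,2,\dots$, it sets $T_h=t_h|_j$ and searches for an annotation of $T$ under which every exit makes the round progressive. Each attempt reads a finite prefix of $t/u$. At the first success, it stores the annotation and the blocks $T_h$. It then issues the stored outputs, without exploring, until it reaches a hole, where the next round starts. The first round has $T=\circ$, so the first two rounds both start at the root.

Suppose the search never succeeds. Then Eve's progressive strategy must answer $(t_h)_h$ by stopping. Indeed, if she answered with $j$, Adam could reply with the blocks $t_h|_j$, and the search would find her annotation. Hence the controller diverges only if $(s,\mathit{acc}(t/u))$ is not live. In the total case, this never happens.

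Assume that the controller fails on $t$. Let $\sigma$ be its output, with $\bot$ at and below the nodes where it diverges. Then $\mathcal A$ has an accepting run on $t\otimes\sigma$. Starting at the root, always follow the direction that the stored selector assigns to the transition of this run. The states visited form a thread.

If the thread is infinite, it satisfies the parity condition. But all rounds along its branch are progressive, so the monitor accepts, a contradiction. Otherwise, the thread ends at a node $u$ where the controller diverges, in a state of $R(s)\cap\mathit{acc}(t/u)$. Then $(s,\mathit{acc}(t/u))$ is live, again a contradiction.

For $G(\mathfrak T_k)$, use the signatures of that game and try only $j=k$. This attempt always succeeds, and the same argument proves correctness. The controller explores to depth at most $2k$, and the stored data range over a finite set. ∎

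### 4.3 From Controllers to Strategies

A controller supplies outputs but no selectors. We obtain the selectors from a parity game $H$ between *Automaton* and *Pathfinder*, in which a controller $\mathcal U$ is fixed. Rounds start at triples $(T,m,q)$, initially $(\circ,m_0,q_0)$.

1. Automaton announces plants $t_h$, and $\mathcal U$ is run on $T[t_h]$ from memory $m$. If it diverges at an inner path of $T$, the play ends, and Automaton wins iff $q\in\mathit{acc}(T[t_h])$.
2. Otherwise, let $j\geq1$ be least such that all explorations at inner paths stay within $T[t_h|_j]$. Automaton picks tree-shaped blocks $T_h$ that agree with $t_h$ up to $j$.
3. The players walk through $T$ from its root, along *walk vertices* $(T,(T_h)_h,v,m,q)$ with $v$ an inner node. The decision $(c,(m_x)_x)$ of $\mathcal U$ is determined by $m$ and the part of $T[T_h]$ below $v$. Automaton picks a transition $\delta$ from $q$ on the label of $v$ and $c$, and loses if there is none. Pathfinder picks a direction $x$. The walk moves to the $x$-successor of $v$, with memory $m_x$ and state $\delta_x$.
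4. At a hole $h$, the next round starts with $T_h$ and the current memory and state.

A walk vertex has the priority of its state $q$. All other vertices have priority 0, and Automaton is the even player.

If $\mathcal U$ has horizon $k$ and all blocks in $\mathfrak C$ have depth at least $k$, we define $H(\mathfrak C)$ in the same way, except that steps 1 and 2 are replaced by Automaton's choice of blocks $T_h\in\mathfrak C$.

In both games, explorations never leave the revealed blocks. This gives the following invariant.

> (∗) The memory at a node is the actual memory of $\mathcal U$ at that node on every plant that extends the blocks revealed so far.

**Lemma 2.** *Every winning strategy of Automaton in $H$ or $H(\mathfrak C)$ determines a plant on which $\mathcal U$ fails. If Pathfinder wins $H$ or $H(\mathfrak C)$, then Eve wins $G$ or $G(\mathfrak C)$, respectively.*

*Proof.* Fix a winning strategy of Automaton. Pathfinder chooses only directions, so at most one partial play leads to each node of $D^*$. The blocks chosen in these plays fit together into a plant $t$, where we insert $T[t_h]$ wherever a play ends in step 1.

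Let $\sigma$ be $\bot$ on the inserted subtrees and consist of the outputs in the walks elsewhere. Automaton's transitions, together with accepting runs on the inserted subtrees, form an accepting run on $t\otimes\sigma$. If $\bot$ does not occur, then $\sigma=\mathcal U(t)$ by (∗), and $t\otimes\sigma\in\mathcal L(\mathcal B)$. If it occurs, then $t\in\mathcal L(\mathcal K)$, and by (∗) the controller diverges in an inserted subtree. In both cases, $\mathcal U$ fails on $t$.

Now fix a positional winning strategy of Pathfinder. Eve keeps track of the memory of $\mathcal U$. In $G$, she stops if step 1 of $H$ would end the play, and otherwise picks the number $j$ of step 2. In the total case she never stops, by (∗).

She annotates each inner path with the output of $\mathcal U$ and with the selector that sends $\delta$ to Pathfinder's reply to $\delta$ at the corresponding walk vertex. This reply depends only on $T$, $(T_h)_h$, $v$, $m$, and $\delta$. Where it is undefined, the selector is arbitrary.

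Every thread along a resulting play describes a play against Pathfinder's strategy, in which Automaton copies Adam's plants and blocks. Hence no infinite thread satisfies the parity condition, and Eve wins every infinite play. Suppose that she stops at $(s,T)$ with memory $m$. For each $q\in R(s)$, some play against Pathfinder's strategy reaches $(T,m,q)$, where Automaton can announce the same plants $t_h$. Since Pathfinder wins that play, $q\notin\mathit{acc}(T[t_h])$. So Eve wins in this case too. ∎

If $\mathcal U$ is correct, Automaton cannot win $H$. By determinacy and Lemmas 1 and 2, a correct controller exists iff Eve wins $G$, in both the partial and the total case.

## 5 Synthesis of Exploring Controllers

The game $G$ is infinite. We now express its winning region, and that of every $G(\mathfrak C)$, by a fixed point in one finite lattice.

### 5.1 Profiles

A *profile* is a pair $(A,Z)$ with $A\subseteq Q$ and $Z\subseteq S\times\{0,\dots,d\}$. It summarizes what is attached to a hole. The set $A$ contains states from which $\mathcal A$ accepts after divergence. The set $Z$ contains the monitor states and priorities with which Eve may arrive. Let $\Pi$ be the set of all profiles.

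Given a labeling of the holes of a block by profiles, we *evaluate* the block bottom-up. An inner node with label $a$, whose successors have the profiles $(A_x,Z_x)$, receives the profile $(A,Z)$ defined as follows.

- $q\in A$ iff some transition $\delta$ from $q$ on $(a,\bot)$ has $\delta_x\in A_x$ for all $x$.
- $(s,p)\in Z$ iff there are $c$ and $\gamma$ such that $(s_x,\max(p,\Omega(s)))\in Z_x$ for all $x$. Here $s_x$ is the successor of $s$ on $(a,c,\gamma,x)$.

Let the holes of $T$ be labeled by $(A_h,Z_h)$, and let $(A,Z)$ be the value at the root. Induction on $T$ gives two properties.

- **(E1)** If $A_h\subseteq\mathit{acc}(t_h)$ for all $h$, then $A\subseteq\mathit{acc}(T[t_h])$. If equality holds at all holes, it holds at the root.
- **(E2)** $(s,p)\in Z$ iff $T$ has an annotation under which every exit, read from $s$, ends at a hole $h$ with a monitor state $s'$ and a priority $p'$ such that $(s',\max(p,p'))\in Z_h$.

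A profile $(A,Z)$ is *bad for $s$* if $(s,A)$ is live and $(s,0)\notin Z$. For $V\subseteq\Pi$, define
$$\Phi(V)=\{(s,T)\mid \text{no labeling of the holes of $T$ by profiles in $V$ has a value that is bad for } s\}.$$
This map is the same for $G$ and all $G(\mathfrak C)$. The games differ only in the profiles available to Adam.

For a tuple $\vec X=(X_0,\dots,X_d)$ of sets of positions, put
$$\pi_{\vec X}(T)=\{(s,p)\mid(s,T)\in X_p\}.$$
Let $\Psi(\vec X)$ contain $(A,Z)$ iff some plant $t$ with $A\subseteq\mathit{acc}(t)$ is a limit of tree-shaped blocks $T$ with $\pi_{\vec X}(T)\subseteq Z$. Similarly, let
$$\Psi_{\mathfrak C}(\vec X)=\{(\emptyset,Z)\mid\pi_{\vec X}(T)\subseteq Z\text{ for some }T\in\mathfrak C\}.$$

**Lemma 3.** *The one-round operator $F$ of $G$ is $\Phi\circ\Psi$. That of $G(\mathfrak C)$ is $\Phi\circ\Psi_{\mathfrak C}$.*

*Proof.* Write $\pi$ for $\pi_{\vec X}$. Let $(s,T)\in\Phi(\Psi(\vec X))$, and let Adam announce $(t_h)_h$. If $(s,\mathit{acc}(T[t_h]))$ is not live, Eve stops and wins.

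Otherwise, consider the finitely many pairs $(h,Z)$ for which $t_h$ is not a limit of tree-shaped blocks $T'$ with $\pi(T')\subseteq Z$. Eve picks $j$ so large that, for each of these pairs, no such block agrees with $t_h$ up to $j$. Whichever blocks Adam picks, the profiles $(\mathit{acc}(t_h),\pi(T_h))$ then lie in $\Psi(\vec X)$. Their value $(A,Z)$ is therefore not bad for $s$. By (E1), the pair $(s,A)$ is live, so $(s,0)\in Z$. By (E2), Eve has an annotation under which every exit with priority $p$ leads into $X_p$.

Conversely, let a labeling by profiles $(A_h,Z_h)\in\Psi(\vec X)$ have a value that is bad for $s$. Adam announces plants $t_h$ that witness these memberships. By (E1), Eve loses if she stops. For any $j$, Adam can pick blocks with $\pi(T_h)\subseteq Z_h$. By (E2), every annotation has an exit ending at some $h$ with $(s',p)\notin Z_h$. This exit has priority $p$ and leads to $(s',T_h)\notin X_p$.

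For $G(\mathfrak C)$, all pairs are live. Every choice of Adam gives profiles $(\emptyset,\pi(T_h))\in\Psi_{\mathfrak C}(\vec X)$. For every labeling from this set, he can pick blocks with $\pi(T_h)\subseteq Z_h$. Both inclusions follow from (E2) as before. ∎

Order the subsets of $\Pi$ by *reverse* inclusion. Then $\Phi$, $\Psi$, and $\Psi_{\mathfrak C}$ are monotone. For $\vec V=(V_0,\dots,V_d)$, write $\Phi\vec V=(\Phi(V_0),\dots,\Phi(V_d))$, and define
$$g(\vec V)=\Psi(\Phi\vec V),\qquad g_{\mathfrak C}(\vec V)=\Psi_{\mathfrak C}(\Phi\vec V).$$

**Lemma 4.** *Eve's winning region in $G$ is*
$$\Phi\big(\eta_dV_d.\cdots\eta_0V_0.\;g(\vec V)\big),\tag{2}$$
*and the same holds for $G(\mathfrak C)$ with $g_{\mathfrak C}$. Consequently, in the total case:*

1. *If $g_{\mathfrak C}(\vec V)\subseteq g(\vec V)$ for all $\vec V$ and Eve wins $G$, then she wins $G(\mathfrak C)$.*
2. *If $g(\vec V)\subseteq g_{\mathfrak C}(\vec V)$ for all $\vec V$ and Adam wins $G$, then he wins $G(\mathfrak C)$.*

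*Proof.* For monotone maps between complete lattices, and for either kind of fixed point, the rolling rule [2] states that
$$\eta X.\,\Phi(f(X))=\Phi\big(\eta V.\,f(\Phi(V))\big).$$
Insert Lemma 3 into (1), and apply this rule to $X_0$, then to $X_1$, and so on. This yields (2). The two consequences follow from the monotonicity of fixed points and of $\Phi$. ∎

### 5.2 Automata for Profiles

To compute $g$, fix $\vec V$ and $Z$. We define an automaton $\mathcal N$ on blocks. A state $y$ assigns a profile $y(s,p)$ to every pair $(s,p)\notin Z$.

- The transitions apply the evaluation rule in each component.
- A state is *allowed at holes* if $y(s,p)\in V_p$ in each component.
- A state is *initial* if $y(s,p)$ is bad for $s$ in each component.

A run labels the nodes of a block by states, follows the transitions, and uses allowed states at the holes. By the definition of $\Phi$,
$$\pi_{\Phi\vec V}(T)\subseteq Z\iff\mathcal N\text{ has a run on }T\text{ from an initial state}.\tag{3}$$
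The number of states is at most
$$N=|\Pi|^{|S|(d+1)}=2^{2^{\mathrm{poly}(\ell)}}.$$

Let $Y_j$ be the set of states from which $\mathcal N$ has a run on a tree-shaped block of depth at least $j$. These sets decrease with $j$, and $Y_{j+1}$ consists of the states that have a transition with all successors in $Y_j$. The sequence is therefore constant from $Y:=Y_N$ on. In particular, every state in $Y$ has a transition with all successors in $Y$.

**Lemma 5.** *We have $(A,Z)\in g(\vec V)$ iff there is a plant $t$ with $A\subseteq\mathit{acc}(t)$ on which $\mathcal N$ has an infinite run that starts in an initial state and stays in $Y$. In particular, $(\emptyset,Z)\in g(\vec V)$ iff $Y$ contains an initial state.*

*Proof.* Given such a run, cut it at level $j$. Since $Y\subseteq Y_0$, we can attach at each node of that level a finite block with a run from the state there. By (3), the resulting blocks show that $t$ is a limit as required.

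Conversely, let $t$ be such a limit. For each $j$, take a block that agrees with $t$ up to $j+N$ and has a run from an initial state. The states of this run on levels at most $j$ lie in $Y_N=Y$. König's lemma yields the infinite run.

For the last claim, start at an initial state in $Y$ and repeatedly apply transitions that stay in $Y$. This produces a plant together with a run. ∎

### 5.3 Correctness and Complexity

**Theorem 1.** *Deciding whether a specification $(\mathcal K,\mathcal B)$ has a correct exploring controller is 2EXPTIME-complete. If it has one, a correct exploring controller with computable $\kappa$ can be constructed.*

*Proof.* By Section 4, we must decide whether $(s_0,\circ)$ lies in the set (2). The lattice has height $|\Pi|$, so the fixed point is found with at most $(|\Pi|+1)^{d+1}$ evaluations of $g$. This number is doubly exponential in $\ell$. It remains to check that no profile in the fixed point is bad for $s_0$.

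By Lemma 5, one evaluation of $g$ requires a nonemptiness test for each profile $(A,Z)$. The automaton to be tested is the product of $\mathcal N$, restricted to $Y$, with one copy of $\mathcal A$ for each state in $A$. These copies read the output $\bot$. The product has doubly exponential size. Its acceptance condition is a conjunction of at most $|Q|$ parity conditions, hence a Streett condition with polynomially many pairs. A Streett game of size $z$ with $r$ pairs can be solved in time $z^{O(r)}r!$ [17]. The total time is thus doubly exponential.

The controller of Lemma 1 is computable once signatures are. Every set that arises in the iterative evaluation of (1) is empty, contains all positions, or has the form $\Phi(V)$. There are at most $2^{|\Pi|}+2$ such sets, which bounds the length of every iteration, and membership in each is decidable. Moreover, $\Psi$ can be computed on tuples of them as above. If $X_p$ is empty, we omit the components $(s,p)$ from $\mathcal N$. If $X_p$ contains all positions, we require $Z$ to contain all pairs $(s,p)$. Hence all approximants, and so all signatures, are computable.

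Hardness is shown in the next proof, where $\mathcal K$ accepts all plants. ∎

**Theorem 2.** *For every specification of size $\ell$, the following are equivalent.*

1. *Some correct exploring controller terminates on all plants.*
2. *Some correct controller has a horizon.*
3. *Some correct controller has finite memory and horizon $2N=2^{2^{\mathrm{poly}(\ell)}}$.*

*Deciding these conditions is 2EXPTIME-complete, and a doubly exponential horizon can be necessary.*

*Proof.* Clearly 3 implies 2, and 2 implies 1. Assume 1. By Lemma 2, Eve wins $G$ in the total case. Let $(\emptyset,Z)\in g_{\mathfrak T_N}(\vec V)$. By (3), the automaton $\mathcal N$ has a run from an initial state on a block of depth $N$. This state lies in $Y$, so $(\emptyset,Z)\in g(\vec V)$ by Lemma 5. By Lemma 4, Eve wins $G(\mathfrak T_N)$, and Lemma 1 yields 3. The algorithm of Theorem 1, applied to the total case, decides the conditions.

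For the lower bounds, we use delay games. In such a game with lookahead $k$, the output player chooses her letter number $i$ after seeing the input letters up to number $i+k-1$. For winning conditions given by universal parity word automata, deciding whether she wins with some lookahead is 2EXPTIME-hard, and doubly exponential lookahead can be necessary [11]. A universal automaton for the winning condition is, after shifting priorities, a nondeterministic automaton for its violations. These games are thus the case $|D|=1$ of our problem, with $\mathcal K$ accepting all plants.

The bounds also hold in the architecture of [5]. Fix two directions $x\ne x'$ with the same controller output $c$. Require that $\sigma(x^i)=c$ for all $i$, and that the sequence of pairs $(t(x^i),\sigma(x^ix'))$ is winning in the delay game. A tree automaton of polynomial size recognizes the violations. A winning strategy with lookahead $k$ gives a correct controller with horizon $k$, which computes a letter at $x^i$ and issues it at $x^ix'$. Conversely, a correct controller with horizon $k$, run on plants that are constant outside the branch $x^\omega$, gives a winning strategy with lookahead $k$. ∎

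## 6 Horizons on Finite Plants

When no constant horizon suffices, one might hope for a horizon that grows slowly with the size of the plant. Blocks of depth $k$ can have exponentially many nodes, so the results so far do not exclude a logarithmic rate. We now show that Adam needs only boundedly many blocks, each of size linear in $k$. Throughout this section, we are in the total case.

**Lemma 6.** *Suppose that no correct controller has a horizon, and let $b=|\Pi|\cdot2^{|\Pi|(d+1)}$. For every $k\geq1$, Adam wins $G(\mathfrak C_k)$ for some set $\mathfrak C_k$ of at most $b$ blocks. Each of these blocks has depth at least $k$, at most $(k+1)N$ nodes, and at most $N$ holes.*

*Proof.* By Theorem 2 and Lemma 1, Adam wins $G$. We build one block for each $\vec V$ and each $(\emptyset,Z)\in g(\vec V)$. There is at least one such profile, namely the one in which $Z$ contains all pairs.

Consider the corresponding automaton $\mathcal N$. By Lemma 5, it has an initial state $y_0\in Y$. For each $y\in Y$, fix a transition with all successors in $Y$. For $y\in Y_0$, let its *rank* be the least height of a tree-shaped block with a run from $y$. States of rank 0 are allowed at holes. For every state of positive rank, fix a transition to states of smaller rank.

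The nodes of the block are the pairs $(i,y)$ with $i<k$ and $y\in Y$, and the pairs $(k,y)$ with $y\in Y_0$. We keep those reachable from the root $(0,y_0)$.

- A node $(i,y)$ with $i<k$ takes its label and successors from the first kind of transition and leads to layer $i+1$.
- A node $(k,y)$ is a hole if $y$ has rank 0. Otherwise, it uses the second kind of transition and stays in layer $k$.

This graph is acyclic and satisfies the stated bounds. The second components of its nodes form a run from $y_0$. By (3), the block witnesses $(\emptyset,Z)\in g_{\mathfrak C_k}(\vec V)$. In the total case, all profiles in $g(\vec V)$ have an empty first component. Hence $g(\vec V)\subseteq g_{\mathfrak C_k}(\vec V)$ for all $\vec V$, and Lemma 4 applies. ∎

**Theorem 3.** *Suppose that no correct controller has a horizon. There is a constant $\beta$, depending only on the specification, such that every controller with horizon $k$ and finite memory $M$ fails on a plant with at most $\beta k|M|$ states.*

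*Proof.* By Lemmas 2 and 6, Automaton wins $H(\mathfrak C_k)$. Take a positional winning strategy and the plant that it determines by Lemma 2. The subtree of this plant at a node depends only on the walk vertex at which the play visits that node. There are at most
$$b\cdot b^N\cdot(k+1)N\cdot|M|\cdot|Q|$$
walk vertices, and $b$, $N$, and $|Q|$ depend only on the specification. ∎

The factor $|M|$ cannot be dropped in general. Let $|D|=1$, and require that the controller eventually outputs *stop* iff the plant never outputs *alarm*. No horizon suffices, because the first alarm may come arbitrarily late. On plants with at most $n$ states, however, it is enough to wait $n$ steps. This takes horizon 1 and $O(n)$ memory states.

For safety properties, memory does not help in this way.

**Definition 6 (Safety type).** The automaton $\mathcal B$ is *of safety type* if its states split into *active* and *passive* ones as follows.

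- Active states have priority 1, and each of their transitions has an active successor in at most one direction.
- Passive states have only passive successors, and their transitions do not depend on the controller output.

For a safety LTL formula $\varphi$ and any $\mathcal K$, the automaton $\mathcal B_{\mathcal K,\varphi}$ can be chosen of safety type. All its states simulate $\mathcal K$. The active states additionally follow a guessed execution until they have read a bad prefix of $\varphi$.

**Theorem 4.** *Suppose that $\mathcal B$ is of safety type and no correct controller has a horizon. There is a constant $\beta$, depending only on the specification, such that every controller with horizon $k$, even with infinite memory, fails on a plant with at most $\beta k$ states.*

*Proof.* Fix such a controller and consider $H(\mathfrak C_k)$ on all triples $(T,m,q)$ with $T\in\mathfrak C_k\cup\{\circ\}$. Once the state is passive, the game no longer depends on the memory. We show that Automaton can reach a winning passive position within a bounded number of rounds.

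Let $Q_0(T,m)$ be the set of passive states $q$ such that Automaton wins from $(T,m,q)$. This set does not depend on $m$. Let $Q_{i+1}(T,m)$ be the set of states $q$ such that he can force the round from $(T,m,q)$ to end at some $(T',m',q')$ with $q'\in Q_i(T',m')$. By induction, these sets increase with $i$, and the passive states in $Q_i(T,m)$ are exactly those in $Q_0(T,m)$.

Put
$$E_i=\{(T,U)\mid Q_i(T,m)\subseteq U\subseteq Q\text{ for some }m\in M\}.$$
These sets decrease with $i$ and have at most $r=(b+1)2^{|Q|}$ elements. So $E_i=E_{i+1}$ for some $i\le r$. Hence, for all $T$ and $m$, there is a memory state $\rho(T,m)$ with
$$Q_{i+1}(T,\rho(T,m))\subseteq Q_i(T,m).\tag{4}$$

We claim that $q_0\in Q_{i+1}(\circ,m_0)$. Suppose not. Modify the game so that, whenever a round ends at $(T,m,q)$, the memory is replaced by $\rho(T,m)$. By (4), Pathfinder can ensure $q\notin Q_{i+1}(T,m)$ at the start of every round. If the state stays active forever, he wins, since active states have priority 1. If some round starts in a passive state, this state lies outside $Q_0(T,m)$, and he switches to a winning strategy.

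Thus Pathfinder wins the modified game. The second half of the proof of Lemma 2 applies to it, because Eve can perform the same replacements of the memory. So Eve wins $G(\mathfrak C_k)$, which contradicts Lemma 6 and proves the claim.

Automaton can therefore force a winning passive position within $r+1$ rounds. Let him follow this strategy until the state becomes passive. From then on, let him follow one fixed positional winning strategy that ignores the memory. By Lemma 2, the controller fails on the resulting plant.

The nodes with active states form a single path. It crosses at most $r+1$ blocks, so it has at most $(r+1)(k+1)N$ nodes. The subtree at any other node is determined by a walk vertex without its memory component. The plant thus has at most
$$(k+1)N\,\big(r+1+b^{N+1}|Q|\big)$$
states. ∎

These lower bounds are matched by a controller that identifies the plant.

**Corollary 1.** *Suppose that every plant $t$ has a strategy $\sigma$ with $t\otimes\sigma\notin\mathcal L(\mathcal B)$. For $\mathcal B_{\mathcal K,\varphi}$, this means that all plants in $\mathcal L(\mathcal K)$ are admissible. Then exactly one of the following holds, and one can decide which in doubly exponential time in the size of $\mathcal B$.*

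1. *One controller with finite memory and constant horizon is correct on all plants, including the infinite-state ones.*
2. *With memory bounded independently of $n$, a horizon of $\Theta(n)$ is necessary and sufficient to avoid failure on all plants with at most $n$ states. If $\mathcal B$ is of safety type, it is necessary even with unrestricted memory.*

*Proof.* By Theorems 2–4, only sufficiency in case 2 remains. Let $\mathcal B'$ recognize the complement of $\mathcal L(\mathcal B)$ [18]. Consider the parity game on pairs $(t,q)$ of a plant and a state of $\mathcal B'$. The first player picks an output $c$ and a transition $\delta$ from $q$ on $(t(\varepsilon),c)$. The second picks a direction $x$, and the play continues at $(t/x,\delta_x)$. By assumption, the first player wins from every plant paired with the initial state. Fix a positional strategy that wins from all her winning vertices.

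Two plants with at most $n$ states are equal if they agree on all words shorter than $2n$ [14]. On such plants, a controller with horizon $2n$ can therefore identify the current subtree. It follows the fixed strategy and stores only the state of $\mathcal B'$. ∎

## 7 Conclusions

Whether a universal controller can avoid a global analysis of the plant is a decidable property of the specification and the plant assumption. If it can always stop exploring, then a finite controller with prophecies of bounded depth suffices, also for liveness and branching-time requirements. Otherwise, provided that every plant can be controlled, a controller with fixed memory must in the worst case look as far as is needed to identify the plant, up to a constant factor. For safety LTL, additional memory does not change this.

These results concern deterministic controllers that observe the plant's behavior from its current state onward. They do not cover controllers that compare state names or return to branches that the execution has left. The doubly exponential horizon is a worst case. In practice, one can solve the finite games $G(\mathfrak T_k)$ for increasing $k$, and Theorem 2 determines in advance whether this search will succeed.

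## References

1. Chung, S.-L., Lafortune, S., Lin, F.: Limited lookahead policies in supervisory control of discrete event systems. IEEE Trans. Autom. Control 37(12) (1992)
2. Davey, B.A., Priestley, H.A.: Introduction to Lattices and Order, 2nd edn. Cambridge University Press (2002)
3. Emerson, E.A., Jutla, C.S.: Tree automata, mu-calculus and determinacy. FOCS (1991)
4. Filiot, E., Winter, S.: Synthesizing computable functions from rational specifications over infinite words. FSTTCS (2021). arXiv:2103.05674
5. Finkbeiner, B., Metzger, N., Nayak, S.P., Schmuck, A.-K.: Synthesis of universal safety controllers. TACAS (2025). arXiv:2501.18445
6. Finkbeiner, B., Metzger, N., Nayak, S.P., Schmuck, A.-K.: Universal safety controllers with learned prophecies. AAAI (2026). arXiv:2511.11390
7. Gurevich, Y., Harrington, L.: Trees, automata, and games. STOC (1982)
8. Holtmann, M., Kaiser, Ł., Thomas, W.: Degrees of lookahead in regular infinite games. Log. Methods Comput. Sci. 8(3) (2012)
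9. Hosch, F.A., Landweber, L.H.: Finite delay solutions for sequential conditions. ICALP (1972)
10. Klein, F., Zimmermann, M.: How much lookahead is needed to win infinite games? Log. Methods Comput. Sci. 12(3) (2016)
11. Klein, F., Zimmermann, M.: Prompt delay. FSTTCS (2016). arXiv:1602.05045
12. Kupferman, O., Madhusudan, P., Thiagarajan, P.S., Vardi, M.Y.: Open systems in reactive environments: Control and synthesis. CONCUR (2000)
13. Löding, C., Winter, S.: Uniformization problems for tree-automatic relations and top-down tree transducers. MFCS (2016)
14. Moore, E.F.: Gedanken-experiments on sequential machines. In: Automata Studies. Princeton University Press (1956)
15. Muller, D.E., Schupp, P.E.: Simulating alternating tree automata by nondeterministic automata. Theor. Comput. Sci. 141 (1995)
16. Piterman, N.: From nondeterministic Büchi and Streett automata to deterministic parity automata. Log. Methods Comput. Sci. 3(3) (2007)
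17. Piterman, N., Pnueli, A.: Faster solutions of Rabin and Streett games. LICS (2006)
18. Rabin, M.O.: Decidability of second-order theories and automata on infinite trees. Trans. Amer. Math. Soc. 141 (1969)
19. Walukiewicz, I.: Monadic second-order logic on tree-like structures. Theor. Comput. Sci. 275 (2002)
20. Wongpiromsarn, T., Topcu, U., Murray, R.M.: Receding horizon temporal logic planning. IEEE Trans. Autom. Control 57(11) (2012)
21. Zielonka, W.: Infinite games on finitely coloured graphs with applications to automata on infinite trees. Theor. Comput. Sci. 200 (1998)
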